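# Truthful Mechanisms without Rebates: The Square-Root Overhead of Payment Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auction is normally expected never to pay a bidder and never to charge her more than she bid. The known black-box methods for attaching such payments to a monotone allocation rule evaluate the rule about once per bidder. Babaioff, Kleinberg and Slivkins showed that a single evaluation is enough, provided the mechanism may lose an $\epsilon$ fraction of the welfare and occasionally pay a bidder about $1/\epsilon$ times her value.

We determine, up to a logarithmic factor, how many evaluations it takes to remove these rebates. For $n$ bidders the answer is $\sqrt n$. With free disposal, fixed $\epsilon$ and bids in a fixed range, every monotone rule can be turned into a mechanism that is exactly truthful in expectation, always charges between zero and the reported value, and calls the rule $O(\sqrt n)$ times in expectation. The construction extends to combinatorial auctions. Conversely, every reduction that makes $o(\sqrt n/\log n)$ adaptive calls needs rebates of order $1/\epsilon$, even for allocation rules that are arbitrarily close to optimal.

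## 1. Introduction

A truthful mechanism has to compute an allocation and a payment for each agent. The payment depends on what would have happened had the agent bid differently, so the standard formulas rerun the allocation algorithm for each agent. Nisan and Ronen [2001] asked whether this $n$-fold overhead can be avoided.

Babaioff, Kleinberg and Slivkins [2015], henceforth BKS, showed that it can. Their mechanism perturbs the bids, calls the allocation rule once, and is truthful in expectation. Its payments, however, are unlike those of an ordinary auction. Almost every winner pays her entire bid, and a few winners are paid many times theirs. BKS list the tradeoff between this risk and the loss in welfare first among their open questions. Wilkens and Sivan [2012] proved that a single call allows no better tradeoff.

This leaves the question of Nisan and Ronen unanswered for ordinary payments, which lie between zero and the reported value. One call is too few and $n+1$ calls are enough. To our knowledge, no general bound in between was known. We show that the threshold is $\sqrt n$.

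| Calls to the allocation rule | Largest rebate, relative to value, at welfare loss $\epsilon$ | Source |
|---|---|---|
| $1$ | $O(1/\epsilon)$ suffices | BKS |
| $o(\sqrt n/\log n)$ | $\Omega(1/\epsilon)$ is necessary | Theorem 6.1 |
| $O(\sqrt n)$ | none | Theorem 5.1 |
| $n+1$ | none, even for $\epsilon=0$ | Archer et al. [2004] |

### 1.1. Mechanisms without rebates

One might try to shrink the rebates by averaging many runs of the single-call mechanism. This meets two obstacles. An average can still be negative, and truncating it destroys truthfulness. Also, an agent who wins in the run that is implemented may lose in all the others, which leaves nothing to average.

**Our contributions.** We give a transformation that overcomes both obstacles in two rounds of calls. The first round consists of about $\sqrt n$ calls shared by all agents. It settles the payments of almost all agents who win frequently. The second round makes individual calls for the remaining winners. These are mostly agents who win rarely, so few of them have won.

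For any fixed $R>0$, this limits rebates to an $R$ fraction of the value, with the same allocation and the same expected payments as BKS (Theorem 4.2). If the seller may withhold an agent's allocation, rebates disappear entirely (Theorem 5.1).

### 1.2. A matching lower bound

A reduction with several calls has many options that a single-call reduction lacks. It can probe the rule on artificial bids, boost the winners of one call in the next, run group tests on them, and choose among the outcomes it has seen.

**Our contributions.** We prove that these options are worth at most a constant factor until the number of calls approaches $\sqrt n$. If a truthful reduction makes $o(\sqrt n/\log n)$ calls and limits rebates to $R$ times the value, then it loses an $\Omega(1/(1+R))$ fraction of the welfare (Theorem 6.1). BKS lose $1/(2R+1)$ with one call. The bound allows free disposal and unlimited computation. It holds for bids in $\{1,2,3\}$ and for deterministic monotone rules that are within any fixed factor of optimal on every input.

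### 1.3. Other contributions

**Power of randomization.** A deterministic or universally truthful mechanism that is individually rational and makes no positive transfers has no rebates. So it needs $\Omega(\sqrt n/\log n)$ calls, even if it may give up a small constant fraction of the welfare. This separates such mechanisms from truthful-in-expectation mechanisms with rebates, which need one call.

**Extension to multi-parameter mechanisms.** Both positive results extend to cycle-monotone rules. For example, a combinatorial auction can achieve a $1-\epsilon$ fraction of the optimal welfare, truthfully and without rebates, by solving $O(\sqrt n)$ winner determination problems. The VCG formula uses $n+1$.

### 1.4. Map of the paper

Sections 2 and 3 cover related work and definitions. Section 4 presents the transformation, and Section 5 removes the remaining rebates. Section 6 proves the lower bound, with one lemma deferred to the Appendix. Section 7 treats multi-parameter domains, and Section 8 lists open questions.

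## 2. Related work

Truthful payments in single-parameter domains are given by an integral of the allocation rule [Myerson 1981; Archer and Tardos 2001]. Archer et al. [2004] estimate this integral from one random point. For a deterministic rule this gives a mechanism without rebates that makes $n+1$ calls. The payment procedures of Hartline and Lucier [2010] and Dughmi et al. [2017] also use linearly many calls. Segal, as reported by BKS, observed that two calls suffice if one random agent is charged $n$ times her sampled payment. Thus individual rationality alone costs one call and nonnegative payments alone cost two. Our results concern the two requirements together.

The closest work is that of BKS and of Wilkens and Sivan [2012]. We use the self-resampling distribution of BKS unchanged. Wilkens and Sivan characterize single-call reductions and find their optimal tradeoffs. Our lower bound is weaker in its constant but covers polynomially many adaptive calls.

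A separate line of work compares the communication needed for payments with that needed for the allocation [Fadel and Segal 2009; Babaioff et al. 2013; Dobzinski and Ron 2021]. Those lower bounds concern deterministic implementation of a given rule. Here the reduction may randomize, and may change the rule in any way that nearly preserves welfare.

Our payment procedure is related to Bernoulli factories [Keane and O'Brien 1994; Nacu and Peres 2005], which Dughmi et al. [2017] brought to mechanism design. The idea of producing a coin from a gambler's-ruin walk is taken from Huber [2016; 2017]. We stop the walk at a fixed time and complete it using stored samples and the monotonicity of the rule. This lets all agents share one set of calls.

Lower bounds for black-box reductions, starting with Chawla et al. [2012], typically concern the task of making a rule monotone. Our hard rules are monotone already, so the difficulty lies entirely in the payments. We follow that literature in requiring the output to come from an observed outcome. The deletion argument in our Appendix is of the kind used by Banihashem et al. [2026]. Obtaining a monotone rule as a maximum of scores goes back to Mu'alem and Nisan [2008].

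## 3. Preliminaries

**Single-parameter domains.** There are $n$ agents and a set $\mathcal O$ of outcomes. Outcome $o$ gives agent $i$ an amount $a_i(o)\ge 0$, where $a_i$ is bounded. Her value per unit is a private number in $(0,\infty)$. The domain is *binary* if all amounts are $0$ or $1$. In that case we identify an outcome with the set of agents it serves.

An *allocation rule* is a measurable map $A:(0,\infty)^n\to\mathcal O$, and we write $A_i(q)=a_i(A(q))$. The rule is *monotone* if $A_i(q)$ is nondecreasing in $q_i$. Let $\mathrm{OPT}(q)=\sup_o\sum_i q_ia_i(o)$. The rule is *$\alpha$-efficient* if $\sum_i q_iA_i(q)\ge\alpha\,\mathrm{OPT}(q)$ for all $q$. For a mechanism, the same term refers to expected welfare. Our rules are deterministic. A randomized rule that is monotone for every seed is handled by fixing its seed.

**Reductions.** A *reduction* is a randomized algorithm that receives the bids $b$ and an oracle for $A$. A *call* submits any vector $q$ and returns $A(q)$ together with the amounts $A_i(q)$. Calls may be adaptive. All other computation, including exact sampling, is free. The reduction implements one of the outcomes it has received and charges payments. A domain has *free disposal* if the reduction may also cancel any agents, setting their amounts to zero without affecting the others.

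**Mechanism properties.** Let $x_i$ and $p_i$ be the realized amount and payment of agent $i$, and let $u_i=b_ix_i-p_i$ be her *surplus*. The mechanism is *truthful* if for all $i$, $b_{-i}$, $z$ and $z'$,

$$\mathbb E[u_i(z,b_{-i})]\ \ge\ \mathbb E[u_i(z',b_{-i})]+(z-z')\,\mathbb E[x_i(z',b_{-i})].\tag{1}$$

**Definition 3.1.** A mechanism has *rebate ratio* $R$ if $-R\,b_ix_i\le p_i\le b_ix_i$ for every agent and every realization. Equivalently, $0\le u_i\le(1+R)b_ix_i$. It is *rebate-free* if this holds with $R=0$.

So a mechanism is rebate-free exactly when it is individually rational and makes no positive transfers in every realization.

**Theorem 3.2** [Myerson 1981; Archer and Tardos 2001]. *A mechanism is truthful if, for every $i$, the expectation $\mathbb E[x_i(b)]$ is nondecreasing in $b_i$ and $\mathbb E[u_i(b)]=\int_0^{b_i}\mathbb E[x_i(z,b_{-i})]\,dz$.*

## 4. The stack transformation for single-parameter domains

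This section shows that $O(\sqrt n)$ calls make the rebates an arbitrarily small fraction of the value. We first describe the idea for binary domains.

The mechanism runs $A$ on randomly shaded bids. To be truthful, it must leave a winner an expected surplus of $\sigma b_i$, where $\sigma$ is the probability that she would still win if her shaded bid were multiplied by a uniform number in $[0,1]$. It is therefore enough to toss a coin of bias $r=\sigma/(1+R)$ and give her surplus $(1+R)b_i$ on heads. One individual call can produce this coin, and we want to avoid making it.

The shared calls drive a random walk that starts at height $1$ and moves down $r$ times as often as it moves up. The quantity $r^{\text{height}}$ is a martingale, so a walk that stops at height $h$ leaves us needing a coin of bias $r^h$. If $h=0$ we are done. If $h$ is large, the known factor $(1+R)^{-h}$ almost always settles the toss. In the remaining case we make $h$ individual calls, using winning bid vectors saved at the upward steps.

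### 4.1. Self-resampling

Fix $\mu\in(0,1)$. A *shading factor* $\chi$ equals $1$ with probability $1-\mu$. Otherwise it is the $1/(1-\mu)$-th power of a uniform number in $(0,1)$. Throughout, $\xi$ denotes an independent uniform number in $(0,1)$.

**Proposition 4.1** (BKS). *The law of $\chi$ conditioned on $\chi<1$ equals the law of $\xi\chi$.*

*Proof.* Both laws are supported on $[0,1]$ and have $t$-th moment $(1-\mu)/(1-\mu+t)$ for every $t\geq 0$. ∎

### 4.2. The transformation

**Mechanism 1.** The parameters are $\mu\in(0,1)$ and $R>0$. Put $c=1/(1+R)$ and $K=\big\lceil 4\sqrt{n/(\mu(1-c)^3)}\,\big\rceil$.

1. For $t=0,\dots,K$, draw independent shading factors $\chi^t_1,\dots,\chi^t_n$ and call $A$ on $q^t=(\chi_i^tb_i)_i$. Implement $A(q^0)$, so that $x_i=A_i(q^0)$.
2. An agent with $x_i=0$ pays nothing. For every other agent $i$:
   - **(a)** Draw a *level* $y$ uniformly from $(0,x_i)$. Start a stack containing only $q^0$.
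   - **(b)** For $t=1,\dots,K$, if the stack is nonempty and $A_i(q^t)>y$, draw $\omega$ uniformly from $[0,1]$. If $\omega<\mu/2$, push $q^t$. If $\omega>1-c/2$ and $\chi_i^t<1$, pop.
   - **(c)** Let $h$ be the final height. With probability $c^h$, *audit* the stack: for each $q$ on it, call $A(\xi q_i,q_{-i})$ with a fresh $\xi$. Say that $q$ *passes* if $A_i(\xi q_i,q_{-i})>y$.
   - **(d)** Set $Z_i=1$ if the stack was audited and all its entries passed, and $Z_i=0$ otherwise. In particular, $Z_i=1$ if $h=0$. Charge $p_i=b_ix_i\,(1-(1+R)Z_i)$.

**Theorem 4.2.** *For every monotone rule $A$, Mechanism 1 has the following properties.*

- *(a) It is truthful and has rebate ratio $R$.*
- *(b) It makes at most $2+8(1+1/R)^{3/2}\sqrt{n/\mu}$ calls in expectation.*
- *(c) If $A$ is $\alpha$-efficient, then the mechanism is $(1-\mu)\alpha$-efficient.*

We make three remarks.

- The parameters $R$ and $\mu$ are independent. In the single-call mechanism they are tied by $R=1/\mu-1$.
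- The calls form two non-adaptive rounds, and free disposal is not used.
- The allocation and the expected payments do not depend on $R$. So the mechanism remains truthful if $R$ is chosen as a function of the bids.

*Proof.* Fix $b$ and $i$, and let $q$ be distributed as $q^0$. For $y>0$ put

$$W(y)=\Pr[A_i(q)>y],\qquad W^-(y)=\Pr[A_i(\xi q_i,q_{-i})>y].$$

By monotonicity, the second event is contained in the first. Fix $y$ with $W(y)>0$, and put

$$\sigma=W^-(y)/W(y),\qquad r=c\sigma\le c,\qquad \lambda=\mu W(y)/2.$$

Consider step 2 run with this fixed level, conditioned on $A_i(q^0)>y$. Let $h_t$ be the height after round $t$.

While the stack is nonempty, a round pushes with probability $\lambda$. By Proposition 4.1, it pops with probability $\mu W^-(y)\cdot c/2=\lambda r$. For $h\ge1$,

$$\lambda(r^{h+1}-r^h)+\lambda r(r^{h-1}-r^h)=0.$$

Hence $r^{h_t}$ is a martingale, with the convention $0^0=1$, and $\mathbb E[r^{h_K}]=r$.

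Now condition also on which rounds pushed and which popped. The vectors left on the stack are then independent, and each has the law of $q$ given $A_i(q)>y$. So each passes independently with probability $\sigma$, and $Z_i=1$ with probability $(c\sigma)^{h_K}$. Averaging over the rounds gives $\Pr[Z_i=1]=r$.

**(a)** The rebate ratio is immediate from step 2(d). Since the level is uniform on $(0,x_i)$,

$$\mathbb E[x_iZ_i]=\int_0^\infty W(y)\,r(y)\,dy=c\int_0^\infty W^-(y)\,dy=c\,\mathbb E[A_i(\xi\chi_ib_i,q_{-i})].$$

Therefore $\mathbb E[u_i(b)]=b_i\,\mathbb E[A_i(\xi\chi_ib_i,q_{-i})]=\int_0^{b_i}\mathbb E[x_i(z,b_{-i})]\,dz$. The expected allocation is monotone because $A$ is, so Theorem 3.2 applies.

**(b)** Let $\gamma=\sqrt c$. For a fixed level, each round multiplies the expectation of $\gamma^{h_t}\mathbf 1[h_t>0]$ by at most

$$1-\lambda(1-\gamma)+\lambda r(1/\gamma-1)\le1-\lambda(1-\gamma)^2,$$

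where we used $r\le\gamma^2$. Also $h\gamma^h\le1/(1-\gamma)$ for every $h$. So, given $q^0$ and $y$, the expected number of audit calls for agent $i$ is

$$\mathbb E[h_Kc^{h_K}]\le\frac1{1-\gamma}\exp\!\Big(-\frac{\mu K(1-\gamma)^2}{2}\,W(y)\Big).$$

Let $\overline W(a)=\Pr[A_i(q)\ge a]$. Since $y<x_i$, we have $W(y)\ge\overline W(x_i)$. Since $x_i$ has the law of $A_i(q)$, we have $\Pr[\overline W(x_i)\le w]\le w$ for all $w\ge 0$. The unconditional expected number of audit calls for $i$ is therefore at most

$$\frac1{1-\gamma}\int_0^1e^{-\mu K(1-\gamma)^2w/2}\,dw\ \le\ \frac{2}{\mu K(1-\gamma)^3}\ \le\ \frac{16}{\mu K(1-c)^3}.$$

Summing over the agents and adding the $K+1$ shared calls gives (b).

**(c)** We have $q^0\le b$ and $\mathbb E[q^0]\ge(1-\mu)b$, and $\mathrm{OPT}$ is convex and nondecreasing. Hence

$$\mathbb E\sum_ib_iA_i(q^0)\ \ge\ \alpha\,\mathbb E[\mathrm{OPT}(q^0)]\ \ge\ (1-\mu)\alpha\,\mathrm{OPT}(b).\qquad∎$$

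## 5. Removing the remaining rebates

To reach $R=0$, we offer each winner her allocation at a random posted price, which is usually zero. The expected revenue from this offer pays for the small rebates of Mechanism 1. The price has to cover all scales, so the number of calls depends on $\ell=1+\max_i|\ln b_i|$. This quantity is at most proportional to the bit length of the bids.

**Theorem 5.1.** *Consider a single-parameter domain with free disposal, and let $\epsilon\in(0,1)$. There is a reduction that turns every monotone $\alpha$-efficient rule into a truthful, rebate-free, $(1-\epsilon)\alpha$-efficient mechanism. It makes $O(\sqrt n\,\ell^3/\epsilon^2)$ calls in expectation.*

*Proof.* Let $\mu=\epsilon/2$. Let the price $\theta$ be $0$ with probability $1-\mu$, and otherwise let $\ln\theta$ be standard Cauchy. Put

$$g(v)=\Pr[\theta\le v],\qquad\psi(v)=\mathbb E[(v-\theta)^+].$$

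Then $\psi$ is convex, $\psi'=g$, and $(1-\mu)v\le\psi(v)\le v$. Set $R=\mu/(18\ell^2)$. Whenever $1+|\ln v|\le\ell$,

$$vg(v)-\psi(v)=\mathbb E[\theta\,\mathbf 1[\theta\le v]]\ \ge\ \frac ve\Pr[v/e\le\theta\le v]\ \ge\ \frac{\mu v}{e\pi(1+\ell^2)}\ \ge\ R\,\psi(v).\tag{2}$$

Run Mechanism 1 with parameters $\mu$ and $R$ on the bids $\psi(b_i)$. Let $x_i'$ and $u_i'$ be the resulting amounts and surpluses. Independently for each agent, with probability $g(b_i)$, give her $x_i'$ and charge $b_ix_i'-u_i'/g(b_i)$. Otherwise cancel her and charge nothing.

By (2), $0\le u_i'\le(1+R)\psi(b_i)x_i'\le g(b_i)b_ix_i'$. So the mechanism is rebate-free.

An agent with value $v$ who bids $b_i$ has expected utility

$$\mathbb E[(v-b_i)g(b_i)x_i'+u_i']\ \le\ \mathbb E[(\psi(v)-\psi(b_i))x_i'+u_i'],$$

by convexity, with equality when $b_i=v$. The right side is the utility in Mechanism 1 of an agent with value $\psi(v)$ who bids $\psi(b_i)$. By Theorem 4.2 and the third remark after it, this is largest at $b_i=v$. So the mechanism is truthful.

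Since $g(b_i)b_i\ge\psi(b_i)$, the expected welfare is at least $\mathbb E\sum_i\psi(b_i)x_i'\ge(1-\mu)^2\alpha\,\mathrm{OPT}(b)$. The number of calls follows from Theorem 4.2(b). ∎

## 6. The lower bound

**Theorem 6.1.** *Fix $R\ge0$ and $\alpha<1$. Consider a reduction that is truthful and has rebate ratio $R$ for every monotone $\alpha$-efficient rule on a binary domain with free disposal. Suppose that on these rules and on bids in $\{1,2,3\}^n$ it makes $o(\sqrt n/\log n)$ calls in expectation. Then for all large $n$ there are such a rule and a bid vector $b\in\{1,2,3\}^n$ on which the expected welfare is less than*

$$\Big(1-\frac{10^{-6}}{1+R}\Big)\mathrm{OPT}(b).$$

Since $\alpha$ can be arbitrarily close to $1$, a reduction with this many calls that preserves efficiency up to a factor $1-\epsilon$ must have $1+R\ge10^{-6}/\epsilon$. We have not optimized the constant.

The hard rule serves a random set of about $\sqrt n$ agents. A hidden fraction of the agents are *picky*: they enter such a set only when their bid is high. Truthfulness forces a picky high bidder to receive less surplus than an ordinary one.

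The reduction has two ways to tell them apart. It can rerun the rule on a set of winners it has already seen, but each such call reveals only $O(\log n)$ bits about them. Or it can lower a bid in advance and see the agent win anyway. Different random sets barely overlap, so this helps only if it was done in the call that first produced the implemented set. The rule answers with an inferior *decoy* whenever more than about a $\delta$ fraction of the bids are distorted. So the extra surplus must be paid to about a $\delta$ fraction of the winners, and that requires rebates of order $1/\delta$.

### 6.1. The hard instances

Assume $n=s^2$ with $s$ even. For other $n$, add agents who bid $1$ and are ignored. Choose $\eta\in(0,1/2)$ with $(1-\eta)^2\ge\alpha$, and put

$$\delta=\frac{10^{-4}}{1+R},\quad\nu=\frac\delta{100},\quad f=\frac{\eta^2\nu\delta}{200},\quad\rho=\frac1s,\quad m=\lceil\nu\delta s\rceil,\quad N=\lceil e^{\eta^2m/20}\rceil.$$

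The numbers $\eta,\delta,\nu,f$ are constants as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. For a vector $q$ and a set $S$ we write $q(S)=\sum_{j\in S}q_j$. A *$\rho$-sample* of a set contains each of its elements independently with probability $\rho$.

**Agents.** Each agent $j$ independently receives three independent labels:

- she is *active* with probability $1/2$;
- she has a *size* $\beta_j$, uniform on $\{1,2,3\}$;
- she is *picky* with probability $f$.

Let $J$ be the set of active agents and $\Phi$ the set of picky agents. Given the labels, the bids are independent. The bid $b_j$ equals $\beta_j$ with probability $1-2\nu$, and equals each of the other two values with probability $\nu$.

**Feasible sets.** Partition the agents into $s/2$ fixed *blocks* of $2s$ agents each. A *decoy* is a set $D$ of active agents from a single block with $\beta(D)\le(1-\delta)s$. The *pool* consists of $N$ independent $\rho$-samples $P_1,\dots,P_N$ of $J$. The letter $T$ always denotes an $m$-element subset of $J$. A set is feasible if it is contained in some $Q\cup T$, where $Q$ is a decoy or a pool set.

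**The rule.** For each $F\subseteq[n]$, draw a *list*, which is an infinite sequence of independent uniform indices from $[N]$. For a vector $q$ define

$$\tau(q)=\tfrac54\operatorname{median}_{j\notin J}q_j,\qquad F(q)=\{j\in\Phi:q_j<\tau(q)\}.$$

On input $q$, the rule compares three kinds of *candidates*:

| Candidate | Score |
|---|---|
| $(D,T)$, for a decoy $D$ | $q(D\cup T)$ |
| $(P,T)$, for a pool set $P$ | $(1-\eta)\,q(P\cup T)$ |
| the *wildcard* $(*,T)$ | $v_T(q)=q(T)+\rho\,q(J\setminus T)$ |

The highest score wins. Ties are broken by an order on all possible candidates that is fixed in advance. If $(D,T)$ or $(P,T)$ wins, the rule returns the union of the two sets. If $(*,T)$ wins, the rule scans the list of $F(q)$ and returns $P\cup T$ for the first pool set $P$ that is disjoint from $F(q)$ and passes the *weight test*

$$q(P\cup T)\ge(1-\eta)\,v_T(q).$$

Call the draw *regular* if all of the following hold:

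- $m<|J|<n$ and $|\Phi|\le2fn$.
- Every pool set has at most $s$ members, and every list contains every index.
- Some pool sets are disjoint from $\Phi$, and each agent of $J\setminus\Phi$ lies in at least a $(1-\eta/2)\rho$ fraction of them.

For an irregular draw, we use instead the domain in which only the empty set is feasible. In either case the rule is determined without reference to the bids, and every answer has at most $2s$ members.

**Lemma 6.2.** *The draw is regular w.h.p. The rule is always well defined, monotone and $\alpha$-efficient.*

*Proof.* The bounds on $|J|$, $|\Phi|$ and the pool sizes follow from Chernoff bounds, since $N\le e^{s/100}$. The lists contain every index almost surely. Given $|\Phi|\le2fn$, a pool set avoids $\Phi$ with probability at least

$$(1-\rho)^{2fn}\ge e^{-3fs}\ge N^{-0.3}.\tag{3}$$

So w.h.p. at least $N^{0.6}$ pool sets avoid $\Phi$. These are independent $\rho$-samples of $J\setminus\Phi$, and another Chernoff bound gives the last condition.

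The other claims are trivial for an irregular draw, so fix a regular one. Suppose $(*,T)$ wins with score $v$. Then $T$ consists of $m$ highest entries of $q$ on $J$, so $q_j\le v/m$ on $J\setminus T$. The average of $q(P\cup T)$ over the pool sets that avoid $\Phi$ is at least

$$q(T)+(1-\tfrac\eta2)\rho\,q(J\setminus(T\cup\Phi))\ \ge\ (1-\tfrac\eta2)v-\rho|\Phi|\frac vm\ \ge\ (1-\eta)v.$$

Hence the scan terminates. The winning score is at least $(1-\eta)\mathrm{OPT}(q)$, and the answer has weight at least $1-\eta$ times that score. This proves efficiency.

For monotonicity, let agent $i$ be served and raise $q_i$. She is active, so $\tau$ does not change. Every score is affine in $q_i$, with slope $0$, $\rho$, $1-\eta$ or $1$, and the current winner has slope at least $\rho$. If the winner changes, the new winner has a strictly larger slope. It then contains $i$ explicitly, and she is served.

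If the winner does not change, the only case to check is a wildcard whose scan returned $P$ with $i\in P\setminus T$. Then $i\notin F(q)$, so $F(q)$ does not change. The weight test becomes easier for sets that contain $i$ and harder for the others. So $P$ still passes, and any earlier set that is now accepted contains $i$. ∎

### 6.2. What a reduction can learn

Choose $k=o(s/\log n)$ so that the expected number of calls is $o(k)$. The reduction then halts within $k$ calls w.h.p.

For $t\in\{1,2,3\}$, let $C_t$ be the set of active agents with size $1$ and bid $t$. Put $s_t=s\Pr[j\in C_t]$, so that $s_1=(1-2\nu)s/6$ and $s_2=s_3=\nu s/6$. A call $q$ *misplaces* an agent $j\in C_2$ if $q_j\ge\tau(q)$. It misplaces $j\in C_3$ if $q_j<\tau(q)$.

Our first lemma shows that a call can avoid the decoys only by staying close to a multiple of the bids.

**Lemma 6.3.** *W.h.p., each of the first $k$ calls in which a wildcard wins misplaces at most $400\,\delta s_t/\rho$ members of $C_t$, for $t=2,3$.*

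*Proof.* For a vector $q$ and $\lambda>0$, let $L(q,\lambda)=\{j:|q_j/\lambda-b_j|>1/10\}$. Condition on $b$ and on the reduction's random seed. Each call is then determined by the earlier answers, so at most $k(n+1)^{2sk}=e^{o(n)}$ vectors can occur. Each of them gives $O(n)$ distinct sets $L(q,\lambda)$ as $\lambda$ varies. The labels of different agents remain independent given $b$. By Hoeffding's inequality, w.h.p. every one of these sets $L$ satisfies

$$|\{j\in L\cap J:\beta_j=b_j\}|\ge(\tfrac12-\nu)|L|-o(n),\qquad|L\cap C_t|\le\tfrac\nu2|L|+o(n)\quad(t=2,3).\tag{4}$$

Also w.h.p., the active part $B$ of every block has $\beta(B)=(2+o(1))s$, and each bid value is held by $n/6+o(n)$ inactive agents. Assume all of this.

Let $(*,T)$ win at $q$, and put $\lambda=q(J\setminus T)/n$. Let $z_j=q_j/\lambda$ on $J\setminus T$ and $z_j=0$ on $T$. Then $z(J)=n$. Since the wildcard won, every decoy has $z(D)\le s$.

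For the active part $B$ of a block, define

$$d^+_B=\sum_{j\in B}(z_j-\beta_j)^+,\qquad d^-_B=\sum_{j\in B}(\beta_j-z_j)^+,\qquad H=\{j\in B:z_j>\beta_j\}.$$

Let $h=\beta(H)/\beta(B)$ and $\theta=((1-\delta)s-3)/\beta(B)$, so that $\theta\in[0.4,0.5]$. Take the fraction $\theta(1+\mathbf 1[j\in H]-h)\in[0,1]$ of each agent $j\in B$. This fractional set has total size $(1-\delta)s-3$. Its $z$-weight is

$$\theta\big(\beta(B)+d_B^+-d_B^-+(1-h)d_B^++hd_B^-\big).$$

Some optimal fractional knapsack solution has at most one fractional item, and rounding that item up adds size at most $3$. So some decoy has at least this weight. As that weight is at most $s$,

$$d_B^+-d_B^-+\min(d_B^+,d_B^-)\le(\delta s+3)/\theta\le3\delta s.\tag{5}$$

There are $s/2$ blocks, and $\sum_B(d_B^+-d_B^-)=z(J)-\beta(J)=o(n)$. Summing (5) over all blocks gives $\sum_B\min(d_B^+,d_B^-)\le1.5\,\delta n+o(n)$. Summing it over the blocks with $d_B^+>d_B^-$ gives $\sum_B|d_B^+-d_B^-|\le3\delta n+o(n)$. Hence

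$$\sum_{j\in J}|z_j-\beta_j|\le6\delta n+o(n).$$

So $L=L(q,\lambda)$ contains at most $60\delta n+o(n)$ active agents with $\beta_j=b_j$. By (4), $|L|\le125\,\delta n\le n/80$. The median of $q$ over the inactive agents therefore lies in $[1.9\lambda,2.1\lambda]$, and $2.3\lambda<\tau(q)<2.7\lambda$. It follows that every misplaced agent is in $L$. By (4) again, $|L\cap C_t|\le62.5\,\nu\delta n+o(n)\le400\,\delta s_t/\rho$. ∎

Next we replace the pool by sets drawn on demand. The *ideal run* uses the same labels, bids and seed, and stops after at most $k$ calls. For each $F$ it keeps a sequence of *issued* sets, initially empty. It answers a call $q$ as follows.

1. It chooses the winning candidate as the rule does, with all sets issued so far in place of the pool. If the winner is not a wildcard, it returns the union of the winner's two sets.
2. If $(*,T)$ wins, it takes the first set $P$ in the sequence of $F(q)$ that passes the weight test. If there is none, it issues a new $\rho$-sample $P$ of $J\setminus F(q)$ and appends it to that sequence. It returns $P\cup T$.

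If $|J|\le m$ or $J=[n]$, the ideal run makes no calls.

**Lemma 6.4.** *The real and ideal runs can be coupled so that w.h.p. they have the same calls, winning candidates and answers.*

The proof is in the Appendix.

The *hint* of call $r$ in the ideal run is $r'$ if step 2 reused the set issued at call $r'$, and is $0$ otherwise. The *view* consists of the seed, $b$, $J$, $\beta$, the hints and the issued sets. It omits $\Phi$, but it determines all calls and answers.

Call an agent $j$ *exposed* if she belongs to a set issued at a call $q$ with $q_j<\tau(q)$. Let $Y$ be the set of exposed agents. Exposed agents are not picky. The next lemma says that the view reveals almost nothing else about $\Phi$.

**Lemma 6.5.** *Let $w\in[0,1]^n$ be a function of the view with at most $2s$ nonzero entries. Then*

$$\mathbb E[w(\Phi)]=f\,\mathbb E[w([n]\setminus Y)]+o(s).$$

*Proof.* For each of the at most $k!$ hint sequences, consider the *scripted run* that follows it blindly in step 2. On hint $0$ it issues a new $\rho$-sample of $J\setminus F(q)$. On hint $r'$ it reuses the set issued at call $r'$, and stops if there is none. Put $w=0$ on views that cannot arise in the ideal run.

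Given the labels, bids and seed, each outcome of the ideal run has the same probability in the scripted run for its own hints. So the probability of any event in the ideal run is at most the sum of its probabilities over all scripted runs.

In a scripted run, the likelihood of the view is a product of one factor per agent, depending only on whether that agent is picky. Indeed, when a set is issued at $q$, an active agent with $q_j<\tau(q)$ enters it with probability $0$ if she is picky and $\rho$ if she is not. The other agents are unaffected by $\Phi$.

Hence the events $\{j\in\Phi\}$ are independent given the view. An exposed agent is picky with probability $0$. For any other agent, the prior odds are multiplied by $(1-\rho)^{-d}$ for some $0\le d\le k$. Since $k\rho=o(1)$, she is picky with probability $f+o(1)$.

By Hoeffding's inequality, for every fixed $\sigma>0$ and all large $n$,

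$$\Pr\big[\,|w(\Phi)-f\,w([n]\setminus Y)|>2\sigma s\,\big]\le2e^{-\sigma^2s}$$

in each scripted run. Since $k!=e^{o(s)}$, this event has probability $o(1)$ in the ideal run. Both sums are at most $2s$ and $\sigma$ is arbitrary, so the lemma follows. ∎

### 6.3. Truthfulness and welfare

*Proof of Theorem 6.1.* Note that $\nu=10^{-6}/(1+R)$. Suppose that, for infinitely many $n$, the expected welfare is at least $(1-\nu)\mathrm{OPT}(b)$ on every instance. Taking expectations over the instance, the bids and the seed, define

$$X_t=\frac{\mathbb E[x(C_t)]}{s_t},\quad U_t=\frac{\mathbb E[u(C_t)]}{s_t},\quad X_t'=\frac{\mathbb E[x(C_t\cap\Phi)]}{fs_t},\quad U_t'=\frac{\mathbb E[u(C_t\cap\Phi)]}{fs_t}.$$

**Incentives.** We have $X_t=\frac1s\sum_j\mathbb E[x_j\mid j\in C_t]$, and similarly for the other three quantities. Given $j\in C_t$, the joint law of the rule and $b_{-j}$ does not depend on $t$. The same holds given $j\in C_t\cap\Phi$. Averaging (1) therefore gives $U_3\ge U_1+2X_1$, $U_1'\ge U_2'-X_2'$ and $U_2'\ge U_3'-X_3'$. Adding these inequalities,

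$$2X_1\ \le\ X_2'+X_3'+(U_3-U_3')+(U_1'-U_1).\tag{6}$$

We show that the left side is close to $2$ and the right side is at most about $1$.

**Passing to the ideal run.** Let $S$ be the set served in the ideal run. Put $S=\emptyset$ and $u=0$ if the reduction has not halted, if $|S|>2s$, if $S$ is not contained in an answer, or if the rebate ratio is violated. Every sum below has at most $2s$ nonzero terms, each bounded by a constant. So switching between the real and ideal runs (Lemma 6.4), or ignoring an event of probability $o(1)$, changes its expectation by $o(s)$.

We can write $S\subseteq Q\cup T$, where $Q$ is an issued set or a possibly empty decoy. Let $p_{\rm dec}$ be the probability that $Q$ is a decoy.

Given the past, a newly issued set is a $\rho$-sample of a subset of $J$. By Chernoff bounds and Lemma 6.3, w.h.p. the following hold for every issued set $P$ and every block, up to an additive $o(s)$ in (i), (ii) and (iv).

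- **(i)** $b(P)\le s$, $\ b(P\setminus C_1)\le s-s_1$, and $|P\cap C_3|\le s_3$.
- **(ii)** For $t=2,3$, at most $400\,\delta s_t$ members of $P\cap C_t$ were misplaced by the call that issued $P$.
- **(iii)** $P$ shares at most $\log n$ agents with any block and with any other issued set.
- **(iv)** The block has at most $2s_t$ members of $C_t$, and at most $2\nu s$ active agents with $b_j\ne\beta_j$.

For (iii), note that each intersection is dominated by a binomial variable of mean at most $2$. It exceeds $\log n$ with probability $n^{-\omega(1)}$.

**Welfare.** W.h.p. $\mathrm{OPT}(b)\ge b(P_1)\ge s-o(s)$. Hence $\mathbb E[b(S)]\ge(1-\nu)s-o(s)$.

We have $b(T)\le3m\le0.001\,\nu s$. By (iv), a decoy satisfies

$$b(Q)\le(1-\delta+4\nu)s+o(s)=(1-96\nu)s+o(s).$$

Together with (i), this gives $96\,\nu\,p_{\rm dec}\le1.001\,\nu+o(1)$. So $p_{\rm dec}\le0.011$ for large $n$. By (i) again,

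$$\mathbb E|S\cap C_1|=\mathbb E[b(S)]-\mathbb E[b(S\setminus C_1)]\ \ge\ (1-p_{\rm dec})s_1-1.001\,\nu s-o(s).$$

Thus $X_1\ge0.98$ for large $n$.

**Allocations of picky agents.** For $t=2,3$ we have $|T|=(6\delta+o(1))s_t$. By Lemma 6.5, $X_t'=\mathbb E|(S\cap C_t)\setminus Y|/s_t+o(1)$. By (i) and (iv),

$$X_3'\le1+p_{\rm dec}+6\delta+o(1).$$

If $Q$ is an issued set, every unexposed member of $Q\cap C_2$ was misplaced by the call that issued $Q$. By (ii) and (iv),

$$X_2'\le400\,\delta+2p_{\rm dec}+6\delta+o(1).$$

**Surpluses.** We have $0\le u_j\le3(1+R)x_j$. Applying Lemma 6.5 to $u/(3(1+R))$ restricted to $C_t$ gives

$$U_t-U_t'=\mathbb E[u(C_t\cap Y)]/s_t+o(1).$$

In particular, $U_1'-U_1\le o(1)$.

An exposed member of $S\cap C_3$ lies in $T$, or was misplaced by the call that issued $Q$, or lies in both $Q$ and another issued set. By (ii), (iii) and $k\log n=o(s)$, there are at most $406\,\delta s_3+o(s)$ such agents. Hence

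$$U_3-U_3'\le3(1+R)\cdot406\,\delta+o(1)\le0.122+o(1).$$

Substituting these bounds into (6) gives

$$1.96\ \le\ 1+3p_{\rm dec}+412\,\delta+0.122+o(1)\ \le\ 1.2+o(1),$$

a contradiction. ∎

## 7. Extension to multi-parameter domains

### 7.1. Preliminaries: multi-parameter domains

A type is now a bounded function $b_i:\mathcal O\to[0,\infty)$. We assume that each type space is closed under multiplication by numbers in $[0,1]$. The reported value $b_i(o)$ replaces $b_ix_i$ in the definitions of surplus, rebate ratio and efficiency. A mechanism is truthful if reporting her true type maximizes each agent's expected utility. A rule admits truthful payments exactly when it is *cycle-monotone* [Rochet 1987].

We use the following result of BKS (their Section 8). Let $A$ be cycle-monotone, and let $q_i=\chi_ib_i$ for independent shading factors $\chi_i$. Then a mechanism is truthful if it implements $A(q)$ and charges agent $i$, in expectation,

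$$\mathbb E\big[b_i(A(q))-b_i(A(\xi q_i,q_{-i}))\big].\tag{7}$$

Free disposal now means that any agent can be cancelled, which gives her value zero and does not affect the others. Let $\ell$ be one plus the supremum of $|\ln b_i(o)|$ over all positive reported values. In part (b) below we assume that $\ell$ is finite.

### 7.2. The multi-parameter transformation

**Theorem 7.1.** *Let $A$ be a cycle-monotone rule on such a domain.*

- *(a) For all $\mu\in(0,1)$ and $R>0$, there is a mechanism with all the properties in Theorem 4.2.*
- *(b) Suppose the domain has free disposal and each type space is closed under $b_i\mapsto\psi\circ b_i$, with $\psi$ as in Section 5. Then there is a mechanism with all the properties in Theorem 5.1.*

*Proof.* **(a)** Given $b$, consider the single-parameter domain with amounts $a_i=b_i$ and the rule $z\mapsto A(z_1b_1,\dots,z_nb_n)$ on $(0,1]^n$. This rule is monotone because $A$ is cycle-monotone. Run Mechanism 1 on it with all bids equal to $1$. All calls stay within $(0,1]^n$.

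The outcome is $A(q)$, and the proof of Theorem 4.2(a) shows that the expected payment is (7). So the mechanism is truthful. The rebate ratio and the number of calls are given by Theorem 4.2, and the proof of its part (c) applies unchanged.

**(b)** Run the mechanism of part (a) on the types $\psi\circ b_i$, with $\mu$ and $R$ as in Section 5. Let $o$ be the outcome and $u_i'$ the surpluses. Keep agent $i$ with probability $g(b_i(o))$, and in that case charge $b_i(o)-u_i'/g(b_i(o))$. Otherwise cancel her and charge nothing. By (2), the mechanism is rebate-free.

An agent of type $v$ who bids $b_i$ has expected utility

$$\mathbb E[(v(o)-b_i(o))\,g(b_i(o))+u_i']\ \le\ \mathbb E[\psi(v(o))-\psi(b_i(o))+u_i'],$$

with equality when $b_i=v$. Truthfulness, efficiency and the number of calls now follow as in Section 5. ∎

The closure condition holds for combinatorial auctions with general monotone valuations, with XOR bids, and with single-minded bids, because $\psi$ is increasing and $\psi(0)=0$. Taking $A$ to be exact winner determination gives the result stated in Section 1.3.

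## 8. Open questions

**Exact optimizers.** Theorem 6.1 covers every $\alpha<1$ but not $\alpha=1$. The answers of an exact welfare maximizer are subgradients of a convex function, and this may reveal more. Can rebate-free payments for such a rule be computed with polylogarithmically many calls?

**Universal truthfulness.** Our lower bound applies to universally truthful mechanisms, but our upper bound does not. Do they need $n^{1-o(1)}$ calls when they may lose a small constant fraction of the welfare?

**The remaining gaps.** Our bounds differ by a factor of $\log n$, and we have not determined the right dependence on $\epsilon$. We also do not know whether free disposal, or the dependence on $\ell$, is needed to reach rebate ratio exactly zero with $o(n)$ calls.

## Appendix: The real run is close to the ideal run (proof of Lemma 6.4)

Condition on the labels, bids and seed, and assume $m<|J|<n$ and $|\Phi|\le2fn$. We compare both runs with an intermediate *lazy run*. Call an index *issued* once a scan has returned it. The lazy run uses the pool and the lists as the rule does, whether or not the draw is regular, with two changes:

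- Only issued indices supply candidates $(P,T)$.
- An index that has not been issued is exempt from the weight test.

If a scan never ends, the lazy run stops.

**The lazy run and the real run.** For a vector $q$, let $(*,T)$ be the best wildcard, let $v$ be its score, and let $\kappa=\min_{j\in T}q_j$. Then $q_j\le\kappa\le v/m$ on $J\setminus T$. Say that $P$ is *typical* for $q$ if

$$|q(P\setminus T)-\rho\,q(J\setminus T)|\le\eta v/2\qquad\text{and}\qquad|P\cap T|\le\eta m/2.$$

For a $\rho$-sample $P$ of $J$, the sum $q(P\setminus T)$ has terms at most $v/m$ and variance at most $v^2/m$. By the inequalities of Bernstein and Hoeffding, $P$ is atypical for a fixed $q$ with probability at most $3e^{-\eta^2m/10}$.

A typical set passes the weight test, since $q(P\cup T)\ge v-\eta v/2$. It also cannot win as a candidate. To see this, split each $q_j$ into $\min(q_j,\kappa)$ and the excess over $\kappa$. The excesses on $J$ sum to $q(T)-m\kappa$. So for every $T'$,

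$$q(P\cup T')\ \le\ q(T)+q(P\setminus T)+\kappa|P\cap T|\ \le\ (1+\eta)v.$$

The score of $(P,T')$ is thus at most $(1-\eta^2)v<v$. For a regular draw, then, the lazy and real runs agree as long as every unissued pool set is typical for the current call.

Fix an index $a$, and consider the lazy run with $a$ erased from all lists. Its calls are independent of $P_a$. They coincide with the calls of the lazy run up to and including the one at which $a$ is first issued. So the probability that some pool set is atypical for a call made before it is issued is at most $3kNe^{-\eta^2m/10}=o(1)$.

**The lazy run and the ideal run.** Reveal each list entry, and the pool set it names, only when that entry is first scanned. Suppose no index has been named by two entries. Then each newly scanned entry of the list of $F$ brings an independent $\rho$-sample of $J$, which is issued exactly when it avoids $F$. Conditioned on avoiding $F$, it is a $\rho$-sample of $J\setminus F$. Each previously scanned entry of that list either meets $F$ or was issued from that list. So until an index repeats, the lazy run can be coupled to equal the ideal run.

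By (3), with probability at least $1-ke^{-n}$, no scan reveals more than $\lceil nN^{0.3}\rceil$ new entries before an index repeats. The probability of a repetition among $k\lceil nN^{0.3}\rceil$ entries is $O(k^2n^2N^{-0.4})=o(1)$. Since the draw is regular w.h.p. and the real run halts within $k$ calls w.h.p., the lemma follows. ∎
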